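# On the random linear multidimensional assignment problem: a criterion for greedy optimality and an exact algorithm for very heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear multidimensional assignment problem of fixed dimensionality $d\ge3$ with iid costs. Krokhmal gave sufficient conditions for asymptotic optimality of the greedy heuristic and left open the case of power-law tails. For an arbitrary fixed distribution unbounded from below, we give a condition that is necessary and sufficient for the ratio of the greedy and optimal costs to tend to one in probability. If the quantile function behaves like $-u^{-\beta}$, $\beta>0$, the condition holds exactly when $\beta\ge1$. For costs that are bounded from above and have a sufficiently heavy lower tail satisfying a monotonicity condition, we replace approximation by exact solution: a new algorithm always returns an optimal assignment, and with probability tending to one it uses a number of arithmetic operations linear in the input size. We also obtain convergence rates for the greedy heuristic, one of which corrects a published rate.

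**Keywords** Multidimensional assignment problem · Greedy heuristic · Exact algorithm · Heavy tails · Isolation lemma

## 1 Introduction

Consider $d$ disjoint sets, or parts, of $n$ vertices each. An *edge* consists of one vertex from each part, and edge $e$ has cost $\phi_e$. The linear, or axial, multidimensional assignment problem (LMAP) asks for a cheapest perfect matching:

$$
Z_n^*=\min\Big\{\sum_e\phi_ex_e\ :\ \sum_{e\ni v}x_e=1\ \text{ for every vertex }v,\quad x_e\in\{0,1\}\Big\}. \tag{1}
$$

The problem goes back to Pierskalla [1] and is NP-hard for $d\ge3$ [2]. Throughout, $d\ge3$ is fixed and the costs are iid, with distribution function $F$ and quantile function $Q(u)=\inf\{z:F(z)\ge u\}$.

Building on work of Kravtsov [3], Krokhmal [4] studied the cost $\widetilde Z_n$ of the greedy solution. He stated sufficient conditions for $\widetilde Z_n/Z_n^*\to1$ almost surely, together with rates. When $Q(0+)=-\infty$, his result requires a continuous distribution bounded from above, and a condition stronger than slow variation of $|Q|$. It gives no conclusion for power singularities $Q(u)\sim-cu^{-\beta}$ [4, Remark 3.1]. For $d=2$, a row-by-row greedy rule was later shown to be asymptotically optimal in expectation for Gaussian costs [5] and for integrable costs with unbounded, slowly varying tail quantiles [6]; see [7] for rectangular matrices.

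In this work we go beyond these results in three ways.

1. **Exact solution (Theorem 3).** Suppose that the costs are at most $b$ and that $u^{\beta}(b-Q(u))$ is positive and nonincreasing near $0$, for a sufficiently large $\beta=\beta(d)$. Given $O(\ln n)$ quantiles of $F$, we solve (1) exactly, using $O(n^d)$ unit-cost operations with probability tending to one. We know of no earlier exact polynomial algorithm for LMAP with iid power-law costs.
2. **A necessary and sufficient condition (Theorem 2).** Among all fixed distributions with $Q(0+)=-\infty$, we characterize those for which $\widetilde Z_n/Z_n^*\to1$ in probability. For regularly varying $|Q|$, the convergence is almost sure whenever it occurs and $\mathsf E\phi_e^+<\infty$. Even when the condition fails, the ratio is at least $1/2-o(1)$ in probability, whatever the value of $d$.
3. **Rates (Theorem 1).** We bound the greedy error from above and below. In particular, the exponent $\alpha/d-1$ in [4, Theorem 1] cannot hold in general. For $0<\alpha<d-1$, the correct exponent is $\alpha/(d-1)-1$.

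Uniform costs on $[0,1]$ and exponential costs on $[0,\infty)$ behave differently. There $Z_n^*$ has order $n^{2-d}$ [8], and for $d=3$ Frieze and Sorkin [9] efficiently find a solution of cost $n^{-1+o(1)}$, which is much better than the greedy one. We do not improve their bound.

Random weights are known to help in other hard problems. Gamarnik, Goldberg and Weber [10] obtain approximation schemes for independent sets in bounded-degree graphs with suitable random weights. Beier and Vöcking [11] combine rounding with a version of the isolation lemma [12] to solve random instances of problems that have pseudo-polynomial algorithms. LMAP has no such algorithm unless P = NP, but we borrow their idea of raising the precision until a decision can be certified. We apply it to each component of a sparse hypergraph separately, and control the components through moments of their sizes, as is done for random graph processes [13].

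## 2 Convergence rates of the greedy heuristic

Put $r=d-1$ and $u_n=n^{-r}$. Write $\phi_e=Q(U_e)$, where the *labels* $U_e$ are iid uniform on $(0,1)$. Comparing labels amounts to comparing costs, with ties broken at random.

**Algorithm 1** The greedy heuristic

> **for** $m:=n$ **down to** $1$ **do**
> &emsp;among the $m^d$ edges disjoint from those already chosen, choose the one with the least label, and call this label $V_m$
> **output:** the chosen edges and their cost $\widetilde Z_n=\sum_mQ(V_m)$

We write "w.h.p." for "with probability tending to one". Our almost sure (a.s.) statements concern all sufficiently large $n$. They follow from summable bounds on exceptional probabilities, so they hold for any coupling of the instances. The letters $c,C$ denote positive constants independent of $n$.

Let $H(p)=\{e:U_e\le p\}$. Let $\nu(p)$ be the largest size of a matching in $H(p)$, and $g(p)$ the number of greedy edges in $H(p)$. These edges form a maximal matching of $H(p)$, so $g\le\nu\le dg$. Since $\phi_e\le z$ is equivalent to $U_e\le F(z)$, any perfect matching $M'$ with $g'(p)=|M'\cap H(p)|$ satisfies

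$$
\widetilde Z_n-\sum_{e\in M'}\phi_e=\int_{-\infty}^{\infty}(g'-g)(F(z))\,dz. \tag{2}
$$

The first lemma rests on a standard use of memorylessness; compare [9].

**Lemma 1** *The following statements hold.*

(a) *A.s., $V_m\le6m^{-r}$ for all $2\ln n\le m\le n$.*

(b) *A.s., $\sup_p|g(p)/n-y(p/u_n)|\to0$, where $y(\cdot)$ is the inverse of $x(y)=\int_0^y(1-s)^{-d}ds$.*

(c) *The processes $n-g(\cdot)$ are stochastically dominated by one nonincreasing process $R(\cdot)$, which vanishes near $1$ and satisfies $\mathsf ER(p)\le C(1-p)p^{-1/r}$.*

(d) *Fix $0<\delta<1/(4d)$. A.s., for all $p$ with $|H(p)|\le\delta n$, both $g(p)\ge(1-2d\delta)\nu(p)$ and $g(p)\ge|H(p)|/2$.*

*Proof* The variables $-\ln(1-U_e)$ are standard exponentials. By memorylessness, jointly in $m$,

$$
-\ln(1-V_m)\overset{d}{=}\sum_{j=m}^nE_j/j^d, \tag{3}
$$

where the $E_j$ are iid standard exponentials. Let $T_m=\sum_{j=m}^\infty E_j/j^d$. Then

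$$
\mathsf E\,\mathrm e^{m^dT_m/2}\le\exp\Big(m^d\sum_{j\ge m}j^{-d}\Big)\le \mathrm e^{2m},
\qquad\text{so}\qquad \mathsf P\{T_m>t\}\le \mathrm e^{2m-m^dt/2}. \tag{4}
$$

Taking $t=6m^{-r}$ proves (a).

For $m=\lceil(1-y)n\rceil$, the sum in (3), multiplied by $n^r$, has mean tending to $x(y)$ and coefficients $O(1/n)$. It is therefore exponentially concentrated. Monotonicity and continuity of $y(\cdot)$ give (b).

For (c), let $R(p)=|\{m:T_m>t\}|$ with $t=-\ln(1-p)$. By (4), $\mathsf ER(p)\le(6/t)^{1/r}+1$, which suffices for $t\le6$. For $t>6$, (4) gives $\mathsf P\{T_m>t\}\le\mathrm e^{-t-m}$ when $m\ge2$, while $\mathsf P\{T_1>t\}\le\mathrm e^{-t}\,\mathsf E\,\mathrm e^{T_2}$.

For (d), list the edges by increasing label. Each of the first $\delta n$ edges meets an earlier one with conditional probability at most $d\delta$. By Chernoff's bound, a.s. at most $2d\delta k$ of the first $k$ edges are rejected, for all $n^{1/4}\le k\le\delta n$. The first $n^{1/4}$ edges contain a connected triple with probability $O(n^{-5/4})$. In the absence of such a triple, $g=\nu\ge|H|/2$ on that initial segment. □

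The next lemma constructs a competitor to the greedy solution.

**Lemma 2** *Fix $0<x_1<x_2<x_3$ and put*

$$
D_n=Q(x_3u_n)-2Q(x_2u_n)+Q(x_1u_n).
$$

*There are a constant $c>0$, a perfect matching $M'$ and an integer $J\ge0$, the last two determined by the labels, such that $J\ge cn$ w.h.p. and*

$$
\int_{-\infty}^{Q(x_3u_n)}(g'-g)(F(z))\,dz\ge JD_n. \tag{5}
$$

*Moreover, the process $g'$ stochastically dominates $g$ on $[x_3u_n,1]$.*

*Proof* Let $q_i=x_iu_n$, and condition on the greedy edges and their labels. The other labels are then independent. The label of $f$ is uniform on $(v_f,1)$, where $v_f$ is the least label of a greedy edge meeting $f$.

By Lemma 1(b), there is $c_1>0$ for which the following holds w.h.p. At least $c_1n$ greedy edges have labels in $(q_1,(q_1+q_2)/2]$, and the set $Y$ of vertices covered by greedy edges with labels above $q_3$ has at least $c_1n$ vertices in each part.

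Process $\lfloor c_1n/4\rfloor$ of the former edges $e$ in turn. Look for $f\in H(q_2)$ consisting of the first vertex of $e$ and unused vertices of $Y$. Then look for a disjoint $f'\in H(q_2)$ consisting of the second vertex of $e$ and unused vertices of $Y$. Each search has at least $(c_1n/2)^r$ unexamined candidates, each present with probability at least $(q_2-q_1)/2$. Each attempt thus succeeds with conditional probability bounded away from zero. For some $c>0$, there are w.h.p. $\lceil cn\rceil$ mutually disjoint triples $(e,f,f')$ of this form.

Now drop the conditioning. The families of such triples are determined by $H(q_3)$ and its labels. If a family of size $\lceil cn\rceil$ exists, take the first in a fixed order and set $J=\lceil cn\rceil$. Otherwise set $J=0$. Starting from the greedy edges in $H(q_3)$, replace each selected $e$ by $f,f'$, and complete the result greedily to $M'$.

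Then $g'-g$ is at least $0$ on $[0,q_1]$, at least $-J$ on $(q_1,q_2)$, and at least $J$ on $[q_2,q_3]$. This gives (5). Given $H(q_3)$ and its labels, the remaining labels are iid uniform on $(q_3,1)$. After $q_3$, the processes $g'$ and $g$ therefore evolve as the same pure birth chain, started from $g'(q_3)\ge g(q_3)$. □

**Theorem 1** *Consider LMAP (1) with iid costs whose distribution may depend on $n$.*

(i) *If the costs lie in $[a_n,b_n]$, then a.s.*

$$
\widetilde Z_n-Z_n^*\le\sum_{m=1}^n\big(Q(\min\{1,6m^{-r}\})-a_n\big)+2(b_n-a_n)\ln n.
$$

(ii) *If the costs are integrable and $x_1,x_2,x_3$ are fixed as in Lemma 2, then for large $n$*

$$
cnD_n\le\mathsf E(\widetilde Z_n-Z_n^*)\le C\int_{-\infty}^\infty\min\Big\{\frac{nF(z)^2}{u_n^2},\ \frac{1-F(z)}{F(z)^{1/r}}\Big\}dz,
$$

*with constants independent of $F$.*

*Proof* Part (i) follows from Lemma 1(a) and $Z_n^*\ge na_n$. The lower bound in (ii) follows from (2) and Lemma 2.

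For the upper bound, (2) gives $\widetilde Z_n-Z_n^*\le\int(\nu-g)(F(z))\,dz$. The difference $\nu(p)-g(p)$ is at most the number of intersecting pairs in $H(p)$, whose mean is at most $dn(p/u_n)^2$. It is also at most $n-g(p)$, to which Lemma 1(c) applies. □

**Corollary 1.1** *Let the costs be uniform on $\lceil n^\alpha\rceil$ values $0<a_n<\dots<b_n$, where $0<\alpha<d-1$. Then a.s.*

$$
\widetilde Z_n/Z_n^*-1\le C(b_n/a_n-1)\,n^{\alpha/(d-1)-1}.
$$

*This order is attained w.h.p. when $a_n=1$ and the other values lie in $[2,3]$.*

*Proof* Only $O(n^{\alpha/r})$ terms of the sum in Theorem 1(i) are nonzero. For the example, we use the known fact that $H(Cu_n\ln n)$ w.h.p. contains a perfect matching if $C$ is large [8, 14]. Hence $Z_n^*=n$ w.h.p. By (3) and Chebyshev's inequality, $rm^rV_m\to1$ in probability if $m\to\infty$ and $m=o(n)$. Thus w.h.p. at least $cn^{\alpha/r}$ greedy edges cost $2$ or more. □

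*Remark 1.1* This example contradicts the rate $n^{\alpha/d-1}\ln^{1/d}n$ in [4, Theorem 1]. The proof there applies an estimate for a fixed submatrix to the submatrix left by the algorithm, which depends on the costs. We use no results of [4].

*Remark 1.2* Let $F$ be fixed and supported on $[a,b]$, with $a>0$ and $Q(u)\le a+Cu^\theta$ for some $\theta>0$. Part (i) gives the a.s. relative error $O(n^{-\theta r}+n^{-1}\ln n)$. For uniform costs on $[a,b]$ this is $O(n^{-1}\ln n)$, compared with $O(n^{-d/(d+1)}\ln^{1/d}n)$ in [4].

For $Q(u)=\ln u$, part (ii) with $(x_1,x_2,x_3)=(1,2,5)$ shows that the expected error has exact order $n$. This is a fraction $\Theta(1/\ln n)$ of $|\mathsf EZ_n^*|$, whereas the relative bound in [4] has order $\ln\ln n/\ln n$.

## 3 Greedy heuristic for LMAP with costs unbounded from below

The smallest label has order $n^{-d}=u_n^{d/r}$, and a typical greedy label has order $u_n$. The scale of the optimum is accordingly described by

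$$
\Psi(u)=\int_{u^{d/r}}^{u}|Q(v)|\,dv.
$$

**Theorem 2** *Consider LMAP (1) with iid costs from a fixed distribution with $Q(0+)=-\infty$.*

(i) *$\widetilde Z_n/Z_n^*\to1$ in probability if and only if*

$$
\lim_{u\to0+}\frac{u\,[Q(u)-Q(u/K)]}{\Psi(u)}=0\qquad\text{for every }K>1. \tag{6}
$$

(ii) *The convergence is a.s. if $\mathsf E\phi_e^+<\infty$ and (6) holds with the lower limit in $\Psi$ raised to $u^{d/r}\ln^2(1/u)$.*

(iii) *Whether or not (6) holds, for each $\varepsilon>0$ one has $\widetilde Z_n/Z_n^*\ge1/2-\varepsilon$ w.h.p., and a.s. if $\mathsf E\phi_e^+<\infty$.*

*Proof* Define

$$
W=\int_{-\infty}^0g(F(z))\,dz,\qquad \overline W=\int_{-\infty}^0\nu(F(z))\,dz,\qquad Z^+=\int_0^\infty(n-g(F(z)))\,dz.
$$

Then $-\overline W\le Z_n^*\le\widetilde Z_n=Z^+-W$ and $\overline W\le dW$. Lemma 1(b) gives $W/n\to\infty$ a.s.

Since $F(0)>0$, Lemma 1(c) shows that $Z^+$ is stochastically dominated by a finite random variable whose law does not depend on $n$. This variable is integrable if $\mathsf E\phi_e^+<\infty$. Hence $Z^+\le n$ w.h.p., and a.s. in the integrable case. In particular, both costs are then negative, and lower bounds on their ratio reduce to lower bounds on $W/\overline W$.

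*Sufficiency.* Fix a small $\delta>0$ and then a large $K$, and put $u=Ku_n$. A.s., $|H(\delta u_n/2)|\le\delta n$ and $g(u)\ge(1-\delta)n$. Together with Lemma 1(d), this gives $\nu-g\le2d\delta\nu$ outside $[\delta u_n/2,u)$. Therefore

$$
\overline W-W\le2d^2\delta W+n\,[Q(u)-Q(\delta u_n/2)]. \tag{7}
$$

Apply Chernoff's bound at the points $2^iu^{d/r}$. Except with probability $\sum_{i\ge0}\exp(-2^iK/8)$, we have $|H(p)|\ge n^dp/4$ throughout $[u^{d/r},u]$. Lemma 1(d) then gives $g(p)\ge cn^dp$ on this interval, with $c=c(\delta,K)$. Consequently,

$$
W\ge cn^d\int_{-\infty}^0\big(\min\{F(z),u\}-u^{d/r}\big)^+dz=cn^d\Psi(u)=cKn\,\Psi(u)/u.
$$

By (6), the last term of (7) is $o(W)$ on this event. Letting $n\to\infty$, then $K\to\infty$, then $\delta\to0$ proves sufficiency. With the raised lower limit, the exceptional probability in Chernoff's bound is $O(\mathrm e^{-c\ln^2n})$. This is summable, which proves (ii).

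*Necessity.* Suppose that (6) fails. Then there are $K>1$, $\eta>0$ and a sequence $v\to0$ along which

$$
Q(v)-Q(v/K)\ge\eta T,\qquad\text{where }T=\Psi(v)/v.
$$

Take $n=\lfloor v^{-1/r}\rfloor$, so that $u_n/2\le v\le u_n$ for small $v$. Integrating $|Q|$ over $[v/(8K),v/(4K)]$ gives

$$
|Q(v/(4K))|\le8KT. \tag{8}
$$

In particular, $T\to\infty$.

Divide $[u_n/(4K),u_n/(2K)]$ into $\lceil16K/\eta\rceil$ equal intervals. By (8), $Q$ increases by at most $\eta T/2$ on one of them, say $[x_1u_n,x_2u_n]$. Pass to a subsequence on which $x_1,x_2$ are constant, and set $x_3=1$. Since $x_2u_n\le v/K$, we get $D_n\ge\eta T/2$.

Use the matching of Lemma 2 in (2). The range $z<Q(u_n)$ contributes at least $cnT$ w.h.p. By stochastic domination and Lemma 1(b), $g'-g\ge-o(n)$ uniformly on $[u_n,1]$ w.h.p. By (8), the range $Q(u_n)\le z\le0$ thus contributes at least $-o(nT)$. The loss on $z>0$ is bounded in probability, by Lemma 1(c). Hence

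$$
\widetilde Z_n-Z_n^*\ge cnT/2\qquad\text{w.h.p.} \tag{9}
$$

With probability tending to $1/\mathrm e$, no label is below $n^{-d}$, and $n^{-d}\ge v^{d/r}$. The sum of $|\phi_e|$ over labels in $[v^{d/r},v]$ has mean $n^d\Psi(v)\le nT$, so it exceeds $10nT$ with probability at most $1/10$. Edges with labels above $v$ cost at least $-8KT$. Thus $|Z_n^*|\le(10+8K)nT$ with probability at least $1/4$ for large $n$. By (9), the ratio does not tend to one in probability.

*Part (iii).* Fix $0<y\le1/2$, and put $\Lambda=(1-y)^{-d}$ and $x_*(y)=2y\max\{1,\Lambda/\mathrm e\}$. We claim that a.s. $\nu(xu_n)<2yn$ for each fixed $x<x_*(y)$. If $x<2y$, this follows by counting the edges of $H(xu_n)$. If $x<2y\Lambda/\mathrm e$, the expected number of matchings of size $k=\lceil2yn\rceil$ is

$$
\frac{[n(n-1)\cdots(n-k+1)]^d(xu_n)^k}{k!}\le\Big(\frac{\mathrm ex}{2y\Lambda}+o(1)\Big)^k,
$$

by the arithmetic–geometric mean inequality. This is exponentially small.

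On the other hand, log-convexity of $(1-s)^{-d}$ gives

$$
x(y)\le y(\Lambda-1)/\ln\Lambda<x_*(y).
$$

The last inequality follows from $\mathrm e-1<2$ if $\Lambda\le\mathrm e$, and from $1-1/\mathrm e<2/\mathrm e$ if $\Lambda\ge\mathrm e$. By Lemma 1(b), a.s. $\nu(p)\ge2yn$ implies $g(p)\ge yn$, simultaneously for all $p$.

Applying this to the multiples $y$ of $\delta^2$ gives $\nu\le2g+2\delta^2n$. By Lemma 1(d), for every $p$ either $\nu(p)\le2g(p)$ or $g(p)\ge\delta n/3$. Hence $\nu\le(2+6\delta)g$, and so $\overline W\le(2+6\delta)W$. □

**Corollary 2.1** *Suppose that $Q(0+)=-\infty$ and that $|Q|$ is regularly varying at $0$ with index $-\beta$. Then $\widetilde Z_n/Z_n^*\to1$ in probability if and only if $\beta=0$ or $\beta\ge1$. In these cases the convergence is a.s. if $\mathsf E\phi_e^+<\infty$.*

*Proof* We have $Q(u)-Q(u/K)=(K^\beta-1+o(1))|Q(u)|$. With either lower limit, $\Psi(u)/(u|Q(u)|)$ tends to $1/(1-\beta)$ for $\beta<1$, by Karamata's theorem, and to infinity for $\beta\ge1$, by Fatou's lemma. □

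*Remark 2.1* The corollary settles the case left open in [4, Remark 3.1]. It also shows that the upper bound on the support discussed in [4, Remark 3.2] is not needed for convergence. The constant $1/2$ in (iii) parallels the classical result for greedy independent sets in random graphs [15]. For arbitrary nonpositive costs, the greedy guarantee is only $1/d$.

## 4 An exact algorithm for LMAP with very heavy-tailed costs

Suppose that the costs are at most $b$. Put $w(u)=b-Q(u)$ and $w_e=w(U_e)\ge0$. Every matching extends to a perfect one, so (1) is equivalent to finding a matching of maximum weight. We assume that

$$
u^{\beta}w(u)\ \text{ is positive and nonincreasing on some interval }(0,u_0). \tag{10}
$$

The basic example is $Q(u)=-u^{-\beta}$ with $b=0$. In this example the greedy solution is w.h.p. not optimal, however large $\beta$ is. Indeed, the argument leading to (9) applies with $T=u_n^{-\beta}$, $x_3=1$, $x_2=1/2$ and $x_1$ close to $x_2$.

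We choose constants, all depending only on $d$, in the following order. First,

$$
A=2^{d+3},\qquad\eta=1/(200d),\qquad\lambda=1+4\eta.
$$

Next, $0<\varepsilon\le\eta$ is so small that $\delta=2A\varepsilon$ is at most $1/(2d)$ and is small enough for Lemma 4 below. Then $B\ge\max\{2^{60},32\mathrm eA\}$ is so large that

$$
\sum_{a\ge1}(d\lambda^{a+2}+2)B^{-a}\le1/16. \tag{11}
$$

Finally, $\beta_0=\beta_0(d)$ is defined by $(1+\varepsilon)^{\beta_0}=B^8$. From now on $\beta\ge\beta_0$. Set

$$
p_k=n^{-d-1}(1+\varepsilon)^k,\qquad\tau_k=w(p_k),\qquad\mu_k=(A/p_{k-1})^{1/r},
$$

and let $L$ be least with $\mu_{L+1}\le\ln n$. Then $L=O(\ln n)$, $p_L=O(\ln^{-2}n)$, $n\le\mu_1=O(n^2)$ and $\mu_k\le(1+\varepsilon/2)\mu_{k+1}$.

We take $n$ so large that $p_L<\min\{u_0,1/2\}$; smaller instances are solved by enumeration. By (10), $w_e\ge\tau_k$ is equivalent to $U_e\le p_k$, and $\tau_k\le B^{-8}\tau_{k-1}$. An edge has *stage* $k$ if $p_{k-1}<U_e\le p_k$.

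The algorithm maintains a matching $M$ and a hypergraph $G$ of undecided edges on the vertices not covered by $M$. For a component $\Gamma$ of $G$, let $|\Gamma|$ be its number of vertices. For an edge $e$ of $\Gamma$, let $\gamma(e)$ be the maximum weight of a matching of $\Gamma$ containing $e$, minus the maximum weight of one avoiding $e$.

**Algorithm 2** An exact algorithm for LMAP (1)

> **input:** weights $w_e$ and thresholds $\tau_0,\dots,\tau_L$
> **initialize:** $M:=\emptyset$; $G:=\{e:w_e\ge\tau_0\}$
> **for** $k:=1$ **to** $L$ **do**
> &emsp;insert into $G$ all edges of stage $k$ that meet no edge of $M$
> &emsp;**while** some component $\Gamma$ has an edge $e$ with $|\gamma(e)|>|\Gamma|\tau_k$ **do**
> &emsp;&emsp;**if** $\gamma(e)>0$, add $e$ to $M$ and delete its vertices and all edges meeting it from $G$
> &emsp;&emsp;**else** delete $e$ from $G$
> solve (1) on the uncovered vertices by dynamic programming over vertex subsets
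> **output:** the union of this solution and $M$

Choices are made by a fixed deterministic rule. Edges enter $G$ one at a time, and an edge is *marked* if two of its vertices are already connected when it enters. The last inserted edge of any cycle is marked, so the unmarked edges form a hyperforest. We compute $\gamma(e)$ by enumerating the subsets of marked edges of $\Gamma$ and using dynamic programming on the forest.

**Lemma 3** *Let $M^*$ be a maximum-weight matching. Then $M\subseteq M^*$ at all times, so Algorithm 2 returns an optimal solution. Moreover, let $e$ be an edge of a component $\Gamma$ at the end of stage $k$. Some matching of weight at least $w(M^*)-2|\Gamma|\tau_k$ differs from $M^*$ at $e$ and agrees with $M^*$ on the edges of all other components.*

*Proof* We maintain the following invariant during the inner loop of stage $k$: $M\subseteq M^*$, and each edge of $M^*\setminus M$ either belongs to $G$ or weighs less than $\tau_k$. The insertion step carries it from one stage to the next.

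Let $N$ be any matching of a component $\Gamma$. Remove from $M^*$ all edges meeting $\Gamma$, and add $N$. Apart from edges of $\Gamma$, at most $|\Gamma|$ edges are removed, each of weight below $\tau_k$. The weight therefore changes by at least

$$
w(N)-w(M^*\cap\Gamma)-|\Gamma|\tau_k. \tag{12}
$$

Choose $N$ of maximum weight among the matchings of $\Gamma$ that differ from $M^*$ at $e$. If the algorithm decided $e$ contrary to $M^*$, then (12) would be positive, which is impossible. This preserves the invariant. At the end of the stage $|\gamma(e)|\le|\Gamma|\tau_k$, so (12) is at least $-2|\Gamma|\tau_k$. □

To bound the running time, we show that components grow slowly and that old edges are decided quickly. Write $S_q(G)=\sum_\Gamma|\Gamma|^q$, counting isolated vertices as components. Deleting vertices or edges does not increase $S_q$.

**Lemma 4** *Let $G$ have at most $\mu$ vertices in each part, where $\mu\ge1$, and suppose $S_2(G)\le(d+1)\mu$. Form $G'$ by adding edges independently, each with probability at most $\delta\mu^{-r}$. If $\delta$ is sufficiently small in terms of $d$, then*

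$$
\mathsf ES_q(G')\le(1+\eta)S_q(G)\quad(q=3,6),\qquad \operatorname{Var}S_3(G')\le\mathsf ES_6(G').
$$

*Proof* Let $\Gamma_x$ be the $G$-component of vertex $x$. Put $s_x=|\Gamma_x|$ and $\sigma_i=\mu^{-1}\sum_xs_x^i=S_{i+1}(G)/\mu$. Define $X_x^{(0)}=s_x$ and

$$
X_x^{(t+1)}=s_x+\sum_{z\in\Gamma_x}\sum_{f\ni z}\xi_{z,f}\sum_{y\in f\setminus\{z\}}X_y^{(t)}.
$$

Here $f$ ranges over all possible edges, the $\xi_{z,f}$ are independent Bernoulli variables of mean $\delta\mu^{-r}$, and each occurrence of $X_y^{(t)}$ is an independent copy. Breadth-first exploration shows that the size of the $G'$-component of $x$ is stochastically dominated by the increasing limit of $X_x^{(t)}$.

We prove by induction on $t$ that

$$
\mu^{-1}\sum_x\mathsf E(X_x^{(t)})^i\le(1+\eta)\sigma_i,\qquad1\le i\le5. \tag{13}
$$

Two vertices lie in at most $\mu^{d-2}$ common edges. Hence (13) implies

$$
\sum_{z\in\Gamma_x}\sum_{f\ni z}\mathsf E\Big(\xi_{z,f}\sum_{y\in f\setminus\{z\}}X_y^{(t)}\Big)^i\le C\delta s_x\sigma_i.
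$$

Expand $(X_x^{(t+1)})^i$ and group the factors by the pair $(z,f)$. The left side of (13) at time $t+1$ then exceeds $\sigma_i$ by at most a bounded number of terms of the form

$$
(C\delta)^h\,\sigma_{i_0+h}\,\sigma_{i_1}\cdots\sigma_{i_h},
$$

where $h\ge1$, $i_0\ge0$, $i_1,\dots,i_h\ge1$ and $i_0+\dots+i_h=i$. The $h+1$ subscripts lie in $[1,i]$, and their excesses over $1$ sum to $i-1$. By log-convexity of $(\sigma_j)$, the product of the $\sigma$'s is at most $\sigma_1^h\sigma_i\le(d+1)^h\sigma_i$. For small $\delta$ this proves (13), and hence both expectation bounds.

The event that a vertex set $Y$ is a component of $G'$ depends only on edges meeting $Y$. Given this event, the other components contribute at most $\mathsf ES_3(G')$ to $S_3$ in expectation, by monotonicity. Summing over $Y$ gives

$$
\mathsf E\sum_{\Gamma\ne\Gamma'}|\Gamma|^3|\Gamma'|^3\le(\mathsf ES_3(G'))^2,
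$$

which proves the variance bound. □

Let $G_k$ be the hypergraph just after the insertions of stage $k$. Let $P_k$ be the hypergraph at the end of that stage, and $P_0$ the initial one. Let $m_k$ be the number of uncovered vertices per part after $k-1$ stages.

The first $k$ stages are determined by the $\sigma$-field $\mathcal F_k$ generated by $H(p_k)$ and its labels. Given $\mathcal F_k$, the other labels are iid uniform on $(p_k,1)$. The next lemma is an isolation argument for many edges at once.

**Lemma 5** *Let $1\le j<k\le L$ and $a=k-j$. Let $N_{j,k}$ count the components of $P_k$ that have at most $B^a$ vertices and contain an edge of stage $j$. Then*

$$
\mathsf P\{m_j\le\mu_j,\ N_{j,k}>B^{-3a}\mu_k\}\le B^{-3a/2}\mu_k^{-1/2}.
$$

*Proof* Condition on $\mathcal F_{j-1}$, with $m_j\le\mu_j$. At most $\mu_j^d$ edges are candidates for insertion at stage $j$. Put $h=\lfloor B^{-3a}\mu_k\rfloor+1$. If $N_{j,k}\ge h$, then some $h$ candidates have stage $j$ and lie in distinct components of $P_k$, each of size at most $B^a$.

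Fix a set $\mathcal E$ of $h$ candidates, and condition also on all labels outside $\mathcal E$. For a matching $I\subseteq\mathcal E$, the best matching whose intersection with $\mathcal E$ is $I$ has weight $z(I)+w(I)$, where $z(I)$ is now a constant.

Suppose that $\mathcal E$ has the stated property, and let $I=M^*\cap\mathcal E$. By Lemma 3, for every $e\in\mathcal E$ the set $I\triangle\{e\}$ is a matching, and

$$
0\le z(I)-z(I\triangle\{e\})\pm w_e\le2B^a\tau_k,
$$

with the plus sign if $e\in I$. For each of the at most $2^h$ choices of $I$, every $w_e$ with $e\in\mathcal E$ is therefore confined to a fixed interval of length $2B^a\tau_k\le2B^{-7a}\tau_j$.

For $p_{j-1}<u<v\le p_j$, condition (10) gives

$$
w(u)-w(v)\ge w(v)(v/u-1)\ge\tau_j(v-u)/p_j.
$$

So each $U_e$ is confined to a fixed set of conditional probability at most $4B^{-7a}p_j$. These labels are independent. Since $p_j\mu_j^d\le2^{a+1}A\mu_k$, a union bound over $\mathcal E$ and $I$ bounds the required probability by

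$$
\Big(\frac{8\mathrm eB^{-7a}p_j\mu_j^d}{h}\Big)^h\le\big(16\mathrm eA\,2^aB^{-4a}\big)^h\le B^{-3ah}.
$$

Finally, $B^{3ah}\ge hB^{3a}\ge\max\{\mu_k,B^{3a}\}\ge B^{3a/2}\mu_k^{1/2}$. □

**Theorem 3** *Consider LMAP (1) with fixed $d\ge3$ and iid costs that are at most $b$ and satisfy (10) for some $\beta\ge\beta_0(d)$. Given the thresholds $\tau_k$, Algorithm 2 always returns an optimal solution. With probability $1-O((\ln n)^{-1/2})$ it runs in time $O(n^d)$, where arithmetic operations and comparisons have unit cost.*

*Proof* Correctness is Lemma 3. Let $G_k^j$ be $G_k$ with all edges of stages earlier than $j$ removed. Call stage $k$ *good* if

$$
S_3(G_k^j)\le d\lambda^{k-j+1}\mu_k\qquad(1\le j\le k), \tag{14}
$$

$$
N_{j,k}\le B^{-3(k-j)}\mu_k\qquad(1\le j<k), \tag{15}
$$

$$
m_{k+1}\le\mu_{k+1}. \tag{16}
$$

Let $\mathcal G_k\in\mathcal F_k$ be the event that $P_0$ has no edges and stages $1,\dots,k$ are good. Then $\mathsf P(\mathcal G_0)\ge1-1/n$.

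*Step 1: component sizes.* We first show that on $\mathcal G_k$

$$
S_2(G_k)\le(d+1/8)\mu_k. \tag{17}
$$

By (14), components with no edge of stage earlier than $k-1$ contribute at most $d\lambda^2\mu_k\le(d+1/16)\mu_k$.

Consider the components whose earliest edge has stage $j=k-1-a$, where $a\ge1$. They are components of $G_k^j$. By (14), those with more than $B^a$ vertices contribute at most $B^{-a}d\lambda^{a+2}\mu_k$. Each of the others contains a component of $P_{k-1}$ counted by $N_{j,k-1}$, so together they contribute at most $B^{2a}B^{-3a}\mu_{k-1}$. The total for this value of $a$ is at most

$$
(d\lambda^{a+2}+2)B^{-a}\mu_k. \tag{18}
$$

Now (11) gives (17). It follows that on $\mathcal G_{k-1}$

$$
m_k\le\mu_k,\qquad S_2(P_{k-1})\le(d+1/6)\mu_k. \tag{19}
$$

For $k=1$, these bounds hold because $P_0$ has no edges and $n\le\mu_1$.

*Step 2: conditions (14) and (15).* Condition on $\mathcal F_{k-1}$, within $\mathcal G_{k-1}$. The hypergraph $G_k^j$ arises from a subhypergraph of $P_{k-1}$ by adding edges independently, each with probability at most

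$$
\varepsilon p_{k-1}/(1-p_{k-1})\le\delta\mu_k^{-r}.
$$

This subhypergraph is contained in $G_{k-1}^j$ if $j<k$, and has no edges if $j=k$. By (19), Lemma 4 applies. Iterating it from stage $j$ gives

$$
\mathsf E\big[S_6(G_k^j)\mathbf 1_{\mathcal G_{k-1}}\big]\le(1+\eta)^{k-j+1}d\mu_j\le d\lambda^{k-j+1}\mu_k.
$$

By Lemma 4 and (14) at stage $k-1$, the conditional mean of $S_3(G_k^j)$ is at most $(1+3\eta)d\lambda^{k-j}\mu_k$. A violation of (14) thus requires a deviation of at least $\eta d\lambda^{k-j}\mu_k$. By the conditional Chebyshev inequality and the variance bound of Lemma 4, this occurs together with $\mathcal G_{k-1}$ with probability at most $C\lambda^{-(k-j)}/\mu_k$. The sum over $j$ is $O(1/\mu_k)$.

By Lemma 5, the probability that $\mathcal G_{k-1}$ holds and (15) fails is $O(\mu_k^{-1/2})$.

*Step 3: condition (16).* Again assume $\mathcal G_{k-1}$. We may suppose that $m_k>\mu_{k+1}\ge(1-\varepsilon/2)\mu_k$. By (19), the number of non-isolated vertices of $P_{k-1}$ is at most $S_2(P_{k-1})-dm_k\le\mu_k/4$. Choose $s=\lceil\mu_k/2\rceil$ isolated vertices in each part.

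The probability that *any* choice of $s$ vertices per part has more than half of its $s^d$ edges in $H(p_{k-1})$ is at most

$$
n^{ds}2^{s^d}p_{k-1}^{s^d/2}\le\mathrm e^{-s^d}
$$

for large $n$, because $s\ge(\ln n)/2$, $d\ge3$ and $p_L\to0$. Exclude this event and condition on $\mathcal F_{k-1}$.

Let $X$ count the edges on the chosen vertices that have labels in $(p_{k-1},(1+\varepsilon/2)p_{k-1}]$ and meet no other edge inserted at stage $k$. Then

$$
\mathsf EX\ge\frac{s^d}{2}\cdot\frac{\varepsilon p_{k-1}}2\,(1-d\delta)\ge2^{-d-3}A\varepsilon\mu_k=\varepsilon\mu_k.
$$

Resampling one label changes $X$ by at most $d+1$, and only if the edge is inserted under its old or its new label. The Efron–Stein inequality therefore gives $\operatorname{Var}X\le(d+1)^2\delta\mu_k$. Hence $X\ge\varepsilon\mu_k/2$, except with probability $O(1/\mu_k)$.

Each edge counted by $X$ forms a component by itself and satisfies

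$$
\gamma(e)=w_e\ge\Big(\frac{1+\varepsilon}{1+\varepsilon/2}\Big)^{\beta_0}\tau_k\ge B^{8/3}\tau_k>d\tau_k.
$$

All these edges enter $M$, so $m_{k+1}\le(1-\varepsilon/2)\mu_k\le\mu_{k+1}$.

The numbers $\mu_k$ decrease geometrically and $\mu_L>\ln n$. Steps 2 and 3 therefore yield

$$
1-\mathsf P(\mathcal G_L)\le\frac1n+C\sum_{k=1}^L\mu_k^{-1/2}=O((\ln n)^{-1/2}).
$$

*Step 4: marked edges.* Put $\ell=\lceil3\log_Bn\rceil$, so that $\lambda^\ell\le4^\ell=O(n^{0.1})$. Since $\mu_k=O(n^2)$, the bound (18) is below $1$ for $a\ge\ell-1$ and large $n$. On $\mathcal G_L$, each $G_k$ thus contains only edges of the latest $\ell$ stages. By (14), each of its components has $O(n^{0.7})$ vertices.

In stage $k$, test the candidate edges for insertion in a fixed order. Call a test *critical* if $\mathcal G_{k-1}$ holds, the current hypergraph has $S_2\le(d+1)\mu_k$, and the candidate has two vertices in one component.

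Components only grow during insertion. Looking at the hypergraph just before the last critical test, we see that a stage has at most $(d+1)\mu_k\cdot\mu_k^{d-2}$ critical tests. Each succeeds with conditional probability at most $\delta\mu_k^{-r}$, and $(d+1)\delta\le1$. The number $Y$ of successful critical tests in at most $\ell$ given consecutive stages therefore satisfies $\mathsf E2^Y\le\mathrm e^\ell$. Hence

$$
\mathsf P\{Y>2\ell\}\le(\mathrm e/4)^\ell\le n^{-c}.
$$

On $\mathcal G_L$, every marked edge comes from a critical test, by (17). Outside a further event of probability $Ln^{-c}$, the hypergraph $G$ thus never contains more than $2\ell$ marked edges.

*Step 5: counting operations.* On these events, a component $\Gamma$ has at most $|\Gamma|+2\ell$ edges. Computing all values $\gamma(e)$ in $\Gamma$, or in all the pieces left after a deletion from $\Gamma$, takes

$$
O\big(4^\ell(|\Gamma|+2\ell)^2\big)=O(n^{1.5})
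$$

operations. A stage has $O(n)$ initial components and $O(n)$ iterations of the inner loop, each of which changes one component. The inner loops together take $O(n^{2.5}\ln n)=o(n^d)$ operations.

To assign edges to stages, compare each weight with $\tau_L$ and use binary search among the thresholds for the edges of $H(p_L)$. By Markov's inequality, $|H(p_L)|\le n^d/\ln n$ except with probability $O(1/\ln n)$. This step thus takes $O(n^d)$ operations.

Finally, $m_{L+1}\le\ln n$, so the concluding dynamic program takes $O(2^{d\ln n}\ln^dn)=o(n^d)$ operations. □

*Remark 3.1* The constant $\beta_0(d)$ is large, and we have not optimized it. The time bound is proved w.h.p. only, not a.s. or in expectation. For $Q(u)=-u^{-\beta}$ with $\beta\ge\beta_0$, one may stop Algorithm 2 after $Cn^d$ operations and use Algorithm 1 if it has not finished. The combined algorithm always runs in polynomial time, is exactly optimal w.h.p., and is a.s. asymptotically optimal by Corollary 2.1.

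## 5 Conclusions

For fixed cost distributions unbounded from below, condition (6) characterizes asymptotic optimality of the greedy heuristic in probability. For the power laws $Q(u)=-u^{-\beta}$, the heuristic is a.s. asymptotically optimal when $\beta\ge1$. When $0<\beta<1$ it is not asymptotically optimal, but it attains at least half of the optimal value in the limit. When $\beta\ge\beta_0(d)$, an exact optimum can be found w.h.p. with $O(n^d)$ operations. We leave open how far $\beta_0(d)$ can be lowered, and whether another polynomial algorithm is asymptotically optimal for $0<\beta<1$.
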